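\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=magenta]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Reg}{\mathfrak{R}_g}

\title{Kernelized Value Functions in Factored State MDPs:\\ Regret Is Governed by the Radius of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factored State MDPs (FSMDPs) model large environments whose variables have local dynamics and correlated noise. Deng, Devic, and Juba asked whether regret in an FSMDP can be made independent of the size of the value function basis, so that kernels could be used. We show that it can, and we determine the cost. Let the kernel be $g(t)$, where $t$ is the fraction of variables on which two states agree, and let $J$ be the number of parent configurations of a variable. We give a regret bound of order $\sqrt{g(J)T}$ for any number of variables, and an asymptotic lower bound of the same form with $J/4e$ in place of $J$. Learning is therefore controlled by the power series of $g$ at a point outside the kernel's domain. Regret of the form $\mathrm{poly}(J)\,T^{1-c}$ is possible iff $g$ is a polynomial. The exponent $1/2$ is attainable for every fixed $J$ iff $g$ is entire. An exponent below $1$ is attainable iff the radius of convergence of $g$ exceeds $1$. In particular, the Gaussian kernel costs $e^{\Theta(J)}\sqrt T$, and the Laplace kernel admits no polynomial rate even for binary variables with one parent each. The lower bounds are unconditional.
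\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in an exponentially large state space requires some structure. In a Factored MDP (FMDP), each of $m$ state variables is updated from a few parents, independently of the other variables \citep{boutilier}. Under this independence, the regret after $T$ steps is $\tilde O(\sqrt T)$ times a polynomial in $m$, the horizon, and the size of the transition tables, whatever the value function may be \citep{osband,tian}.

\citet{deng} proposed to give up independence in exchange for an assumption on the optimal value function $V^*$. In their \emph{Factored State} MDPs (FSMDPs) only the marginals of the transition are local, and $V^*$ is a linear combination of $\phi$ local basis functions. Their regret bound is linear in $\phi$. They note that no lower bound is known for their setting. They also ask whether the dependence on $\phi$ can be removed, since together with a kernelized planner this would permit rich, kernelized value functions.

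We determine how far this extension can go. We consider the kernels $g(t)=\sum_kg_kt^k$ in the fraction $t\in[0,1]$ of variables on which two states agree. These include the polynomial, Gaussian, rational quadratic and Laplace kernels. Writing $J$ for the number of parent configurations of one variable, we prove:
1) a regret bound $\tilde O(\sqrt{g(J)T})$, with no dependence on $\phi$ or $m$, even inside logarithms;
2) a lower bound of the same form for large $T$, with $J$ replaced by $J/4e$, using two actions and horizon two; and
3) a second lower bound, which rules out every rate $T^{1-c}$ at $J=2$ when the series has radius of convergence $1$.

Together these bounds classify the kernels (\textbf{Thm.}~\ref{thm:main}). The dependence on $\phi$ can be removed for every kernel in the family, but a bound polynomial in $J$, like that of \citet{deng}, exists only for polynomial kernels. Those are the kernels that already have a local basis. Our lower bounds are information-theoretic, so no planner can avoid them. Our upper bound is statistical, and we do not claim that its algorithm is efficient.

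\subsection{Related Works}

\citet{tian} and \citet{rosenberg} prove lower bounds for FMDPs with independent factors. These are polynomial in the table size and grow as $\sqrt T$, as they must in that model. The exponential lower bound of \citet{weisz} concerns linear value functions without factored dynamics.

Kernel methods for RL usually assume that the transitions or the Bellman backups lie in a reproducing kernel Hilbert space (RKHS). The resulting rates depend on the spectrum of the kernel, and through it on the dimension \citep{yang,vakili,hu}. \citet{long} show that unknown rewards in an RKHS can cause a curse of dimensionality even when the transitions are known. In our setting the rewards are known, only $V^*$ has bounded norm, and the rates are free of the dimension. All of the difficulty comes from correlation between factors.

The closest result we know is due to \citet{chen}, for adversarial bandits in which $K$ of $N$ arms are played and the reward is a known function of their sum. The minimax regret is $\tilde\Theta(\sqrt{N^dT})$ if the function is a polynomial of degree $d<K$, and $\Theta(\sqrt{N^KT})$ otherwise. Part (a) of \textbf{Thm.}~\ref{thm:main} is an analogue for kernels, and our second lower bound uses their idea of correlating $k$ outcomes so that every proper subset is uninformative. Their constants depend on $K$ in an unknown way. Parts (b) and (c) require explicit control as $k$ grows, including control of the norm of $V^*$ over all states and steps.

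\section{Preliminaries}

An episodic MDP has states $\mathcal S=\{0,\dots,q-1\}^m$ with $q\ge2$, a set of $A$ actions, rewards $R(s,a)\in[-1,1]$, transitions $P(s'|s,a)$, a horizon $\tau$, and an initial distribution. Neither $R$ nor $P$ depends on the step. The optimal values are given by $V^*_{\tau+1}=0$ and
\[
Q^*_\ell(s,a)=R(s,a)+\EE[V^*_{\ell+1}(s')\mid s,a],\qquad V^*_\ell(s)=\max_aQ^*_\ell(s,a).
\]
Only $P$ is unknown. This isolates the transition error, which is the term that \citet{deng} ask about, and it strengthens the lower bounds. A learner is any randomized rule that chooses actions from the history. For $T$ a multiple of $\tau$, its expected regret over $T/\tau$ episodes is
\begin{equation}\label{eq:regret}
\mathrm{Regret}(T)=\EE\sum_{\text{episodes}}\Big(V_1^*(s_1)-\sum_{\ell=1}^\tau R(s_\ell,a_\ell)\Big)
=\EE\sum_{\text{episodes}}\sum_{\ell=1}^\tau\big(V^*_\ell(s_\ell)-Q^*_\ell(s_\ell,a_\ell)\big).
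\end{equation}

\subsection{Factored State MDPs and Kernelized Value Functions}

For a \emph{scope} $Z\subseteq[m]$, let $s[Z]$ be the restriction of $s$ to $Z$. \citet{deng} require a local transition marginal on the scope of every basis function. A kernel may use every scope, so we require all marginals to be local.

\begin{definition}\label{def:fsmdp}
Let each variable $i$ have a known set $\Pa(i)$ of at most $\zeta$ parents, where $\zeta\ge1$, and put $\Pa(Z)=\bigcup_{i\in Z}\Pa(i)$. The MDP is an \emph{FSMDP} if, for every $Z$, the law of $s'[Z]$ given $(s,a)$ depends only on $(s[\Pa(Z)],a)$. We write $J=q^\zeta$ and $J_Z=q^{|\Pa(Z)|}\le J^{|Z|}$.
\end{definition}

\begin{remark}
An MDP has \emph{shared noise} if $s_i'=F_i(s[\Pa(i)],a,\xi)$ for all $i$, where one unobserved variable $\xi$ is drawn afresh at each step. Every such MDP is an FSMDP, and every FMDP has this form.
\end{remark}

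\begin{definition}\label{def:kernel}
A probability distribution $\lambda$ on scopes defines a vector $h(s)$ of basis functions
\[
h_{Z,z}(s)=\sqrt{\lambda(Z)}\;\one[s[Z]=z],
\]
one for each scope $Z$ and assignment $z$ to $Z$. For $V:\mathcal S\to\mathbb R$, let $\|V\|$ be the least $\|\w\|_2$ such that $V=w_0+\langle\w,h\rangle$ for some constant $w_0$.
\end{definition}

Thus $\|V\|$ is the RKHS norm of $V$, modulo constants, for the kernel $\langle h(s),h(s')\rangle$.

\begin{definition}\label{def:profile}
A \emph{profile} is a non-constant power series $g(t)=\sum_{k\ge0}g_kt^k$ with $g_k\ge0$ and $g(1)=1$. Its scope distribution $\lambda$ is obtained by drawing $k$ with probability $g_k$, drawing $k$ independent uniform indices from $[m]$, and taking the set of indices drawn. The resulting kernel is
\[
\langle h(s),h(s')\rangle=\PP_{Z\sim\lambda}\big(s[Z]=s'[Z]\big)=g\Big(\tfrac1m\#\{i:s_i=s_i'\}\Big).
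\]
For $t>1$, $g(t)$ denotes the sum of the series, which may be infinite.
\end{definition}

The argument of $g$ is the inner product of the normalized one-hot encodings of $s$ and $s'$. Up to scaling, the profiles are exactly the non-constant continuous functions of the inner product that are positive definite on spheres of every dimension \citep{schoenberg}. The following are examples, with $\gamma>0$.
\begin{center}
\begin{tabular}{lll}
\toprule
Kernel & Profile $g(t)$ & Radius of convergence $r$\\
\midrule
Polynomial & $((1+t)/2)^d$ & $\infty$\\
Gaussian & $e^{-\gamma(1-t)}$ & $\infty$\\
Rational quadratic & $1/(1+\gamma(1-t))$ & $1+1/\gamma$\\
Laplace & $e^{-\gamma\sqrt{1-t}}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Let $\Reg(T)$ be the minimax regret over FSMDPs with given $q,\zeta,m,A,\tau$ in which $\|V^*_\ell\|\le1$ for every $\ell$.

\section{Only Analytic Kernels Admit Polynomial Rates}

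Fix $q$ and $\zeta$. The \emph{regret exponent} $\beta_g(q,\zeta)$ is the infimum of those $\beta$ for which some constant $C=C(g,q,\zeta,\beta)$ gives $\Reg(T)\le C(mA\tau)^CT^\beta$ for all $m,A,\tau,T$. With independent factors the exponent $1/2$ is attainable for every kernel. With correlated factors we have the following.

\begin{theorem}\label{thm:main}
Let $g$ be a profile with radius of convergence $r\in[1,\infty]$.
\begin{enumerate}
\item[(a)] There are $C$ and $\beta<1$, depending only on $g$, such that $\Reg(T)\le C(JmA\tau)^CT^\beta$ for all parameters if and only if $g$ is a polynomial.
\item[(b)] For all $q$ and $\zeta$,
\[
\max\Big\{\frac12,\;1-\frac{\ln(2er)}{2\ln J}\Big\}\;\le\;\beta_g(q,\zeta)\;\le\;\max\Big\{\frac12,\;1-\frac{\ln r}{2\ln J}\Big\}.
\]
Hence $\beta_g(q,\zeta)=1/2$ for all $q,\zeta$ if and only if $r=\infty$.
\item[(c)] For all $q$ and $\zeta$, we have $\beta_g(q,\zeta)<1$ if and only if $r>1$.
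\end{enumerate}
\end{theorem}

By (b), the exponent equals $1/2$ when $J\le r$ and exceeds $1/2$ when $J>2er$. Up to an absolute constant, the radius of convergence is the largest table size for which the usual rate is available.

\begin{corollary}\label{cor:examples}
\textit{Gaussian kernel.} For every $m$, we have $\Reg(T)=\tilde O(e^{\gamma(J-1)/2}\sqrt{\tau AT})$. If $\gamma J\ge2e$, then for $A=\tau=2$, some $m\le\gamma J\zeta$, and all large $T$,
\[
\Reg(T)\ge\tfrac1{24}\,e^{-\gamma/2}\,2^{\gamma J/(4e)}\sqrt T.
\]
\textit{Laplace kernel.} Let $J=2$ and fix $\gamma$. For every $m$, we have $\Reg(T)=O(T(\ln T)^{-1/4})$ whenever $A\tau\le\sqrt T$. For infinitely many $T$ there are $m,A,\tau\le e^{O(\sqrt{\ln T})}$ with
\[
\Reg(T)\ge T\,e^{-O(\sqrt{\ln T})}.
\]
\end{corollary}

For the Gaussian kernel on binary variables, the coefficient of $\sqrt T$ is thus doubly exponential in the number of parents. We derive both statements in \textbf{Appx.}~\ref{appx:main} from the three bounds of \textbf{Sec.}~\ref{sec:regret}.

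\section{Algorithm}\label{sec:alg}

The algorithm applies to any scope distribution $\lambda$ and any known bound $\|V_\ell^*\|\le W$. It estimates the vector $\psi(s,a)=\EE[h(s')\mid s,a]$, whose block for $Z$ is $\sqrt{\lambda(Z)}$ times the marginal of $s'[Z]$. Put
\[
d=(1+2\sqrt{\ln T})^2,\qquad L=d\,(\tau+1+\ln T).
\]
Call $Z$ \emph{small} if $LAJ_Z\le T$, and \emph{large} otherwise. The \emph{cell} of $(s,a)$ for $Z$ is $(s[\Pa(Z)],a)$. Let $N_Z(s,a)$ count the visits to this cell before the current episode. If $Z$ is small and $N_Z(s,a)\ge1$, the block of $\hat\psi(s,a)$ for $Z$ is $\sqrt{\lambda(Z)}$ times the empirical law of $s'[Z]$ over those visits. All other blocks are zero. We use a single confidence width for the whole vector, defined by
\begin{equation}\label{eq:width}
\omega(s,a)^2=\frac2T+\sum_{Z\text{ small}}\frac{\lambda(Z)\,d}{\max\{1,N_Z(s,a)\}}+\sum_{Z\text{ large}}\lambda(Z).
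\end{equation}
Given weights $w_0^{(\ell)},\w^{(\ell)}$ for $\ell\in[\tau]$, and zero weights for $\ell=\tau+1$, define
\[
V_\ell(s)=w_0^{(\ell)}+\langle\w^{(\ell)},h(s)\rangle,\qquad
Q_\ell(s,a)=R(s,a)+w_0^{(\ell+1)}+\langle\w^{(\ell+1)},\hat\psi(s,a)\rangle+W\omega(s,a).
\]
\textbf{Alg.}~\ref{alg} chooses the weights for all steps together, following the global optimism of \citet{jiang} and \citet{zanette}.

\begin{algorithm}[ht]
\caption{Global optimism for kernelized FSMDPs}\label{alg}
\begin{algorithmic}
\FOR{each episode}
\STATE compute $\hat\psi$ and $\omega$ from the earlier episodes, and observe $s_1$
\STATE choose weights maximizing $V_1(s_1)$ subject to $\|\w^{(\ell)}\|_2\le W$ and $V_\ell(s)\le\max_aQ_\ell(s,a)$ for all $s,\ell$
\FOR{$\ell=1,\dots,\tau$}
\STATE play an action $a_\ell$ maximizing $Q_\ell(s_\ell,\cdot)$, and observe $s_{\ell+1}$
\ENDFOR
\ENDFOR
\end{algorithmic}
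\end{algorithm}

\begin{remark}
The linear program of \citet{deng} imposes the reverse inequality, and their analysis takes it to be tight at the visited states. An optimistic backup need not lie in the span of the basis, so we do not rely on that step. Our constraint supplies the needed inequality directly, but it makes the program non-convex.
\end{remark}

\section{Regret Analysis}\label{sec:regret}

\begin{theorem}\label{thm:upper}
In any FSMDP with $\|V^*_\ell\|\le W$ for all $\ell$, \textbf{Alg.}~\ref{alg} satisfies
\[
\mathrm{Regret}(T)\le2+2W\sqrt{T(2+D)},\qquad D=\sum_Z\lambda(Z)\min\{LAJ_Z,\,T\}.
\]
For a profile $g$, we have $D\le\sum_kg_k\min\{LAJ^k,T\}\le LA\,g(J)$.
\end{theorem}

The proof is in \textbf{Appx.}~\ref{appx:upper}. The size of the basis does not appear because we never take a union bound over scopes. We allow some marginals to be estimated badly, and show that their total weight under $\lambda$ is at most $1/T$.

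\subsection{A Lower Bound with Two Steps}

The term $g_kJ^k$ pays for learning a joint table on $k$ variables. The next theorem shows that this is necessary for every $k$, up to a constant factor per variable.

\begin{theorem}\label{thm:two}
Let $k\ge1$, $m=k\zeta$ and $A=\tau=2$. Then
\begin{equation}\label{eq:two}
\Reg(T)\ge\frac1{12}\sqrt{g_k\,(2e)^{-k}\min\{J^k,T\}\;T}.
\end{equation}
Consequently, for $A=\tau=2$,
\[
\liminf_{T\to\infty}\ \sup_m\frac{\Reg(T)}{\sqrt T}\ \ge\ \frac1{12}\sqrt{g\Big(\frac J{4e}\Big)-g(0)}.
\]
\end{theorem}

We split the variables into blocks $I_1,\dots,I_k$ of size $\zeta$, and let $\Pa(i)$ be the block containing $i$. There are $J^k$ states. The initial state is uniform, and the actions are $\pm1$. The unknown parameter is a function $\theta:\mathcal S\to\{\pm1\}$. From $(s,a)$, the environment draws $y\in\{0,1\}^k$ with probability
\begin{equation}\label{eq:box}
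2^{-k}\big(1+\eta\,a\,\theta(s)\,(-1)^{y_1+\dots+y_k}\big),\qquad\eta=\tfrac13\min\big\{1,\sqrt{J^k/T}\big\},
\end{equation}
and sets every variable of $I_b$ to $y_b$. The reward does not depend on the action:
\begin{equation}\label{eq:reward}
R(s)=c\prod_{b=1}^k\frac1\zeta\sum_{i\in I_b}\big(\one[s_i=0]-\one[s_i=1]\big),\qquad c=\sqrt{g_k(2e)^{-k}}.
\end{equation}
The law \eqref{eq:box} is a noisy form of the no-signalling parity boxes of \citet{popescu} and \citet{barrett}. The optimal first action $\theta(s)$ is an arbitrary function of the state, while $V^*$ does not depend on $\theta$. A similar contrast between $V^*$ and $Q^*$ appears in Prop.~1 of \citet{deng}. We give the proof in \textbf{Appx.}~\ref{appx:two}.

\subsection{A Lower Bound with Shared Noise}

The factor $(2e)^{-k}$ makes \eqref{eq:two} too weak for \textbf{Thm.}~\ref{thm:main}(c). At $J=2$ it gives nothing beyond $\sqrt T$. Our second construction restricts the \emph{reachable} states, so that $n$ binary variables act as a single variable with $n$ values. There are then $n^k$ candidates to search, and the loss from the parity remains exponential in $k$ alone.

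\begin{theorem}\label{thm:shared}
Let $k,n\ge1$, $m=nk+1$, $A=n(q-1)+3$, $\tau=k+2$, and $T\le\frac12(n(q-1))^k$. Then
\[
\Reg(T)\ge\frac{\sqrt{\lambda([m])}}{4m^2\tau\,2^k}\;T.
\]
The bound holds already for MDPs with shared noise, at most one parent per variable, and rewards that are sums of terms on at most two variables.
\end{theorem}

A state is a pair $(x,f)$, where $x$ is a $k\times n$ array with rows $x_1,\dots,x_k$ and $f$ is one further variable. We write $|x|$ for the number of nonzero entries. Let $\Sigma$ be the set of rows with exactly one nonzero entry, so that $|\Sigma|=n(q-1)$. The initial state is $(0,0)$. Fix any $\sigma^\dagger\in\Sigma$, and put $s^\dagger=((\sigma^\dagger,0,\dots,0),1)$.

The noise consists of bits $\xi_{b,j,v}$ for $b\in[k]$, $j\in[n]$ and $v\in[q-1]$. An array $x$ \emph{reads} the bit $\xi_{b,j,v}$ if $x_{b,j}=v$. Let $\xi(x)$ be the array obtained by replacing each nonzero entry by the bit it reads, and then moving every row down by one position, cyclically. With $c=\sqrt{\lambda([m])}/(2m^2)$, the actions are as follows.
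\begin{center}
\begin{tabular}{lll}
\toprule
Action & Next state & Reward\\
\midrule
write $\sigma$, for $\sigma\in\Sigma$ & $((\sigma,x_1,\dots,x_{k-1}),\,0)$ & $-c\,(|x_k|+\one[f\ne0])$\\
test & $(\xi(x),\,1)$ & $-c\,(2^{-k}+(|x|-k)^2+\one[f\ne0])$\\
claim & $s^\dagger$ & $c\,(\one[f=1]-|x|)$\\
quit & $s^\dagger$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The unknown parameter is an array $u\in\Sigma^k$. In the MDP $M_u$, the noise is uniform conditioned on the $k$ bits read by $u$ having even parity. The only way to earn a positive expected return is to write $u$, test it, and claim if the result is zero. The penalties force $V_\ell^*$ to vanish at all but $k+2$ states, and this bounds its norm. We give the proof in \textbf{Appx.}~\ref{appx:shared}.

\paragraph{Discussion}
For a profile of degree $k$, \textbf{Thm.}~\ref{thm:upper} gives $\tilde O(W\sqrt{\tau AJ^kT})$, although the basis has on the order of $(mq)^k$ functions. \textbf{Thm.}~\ref{thm:two} shows that this power of $J$ is optimal. For any other profile, unboundedly many powers of $J$ appear as $T$ grows. The boxes \eqref{eq:box} satisfy \textbf{Def.}~\ref{def:fsmdp} but need not arise from shared noise. \textbf{Thm.}~\ref{thm:shared} shows that the classification does not depend on them: all three equivalences in \textbf{Thm.}~\ref{thm:main} remain true for shared noise and pairwise rewards (\textbf{Rmk.}~\ref{rmk:shared}).

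\section{Future Work}

We have located the threshold for the exponent $1/2$ only between $J=r$ and $J=2er$. For the Laplace kernel we have ruled out every polynomial rate, but the exact rate is open. We also leave open the second kernel question of \citet{deng}, on efficient planning. Our results show that a polynomial-time planner could yield a polynomial-time learner only for profiles with $r>1$, and with polynomial dependence on $J$ only for polynomial profiles.

\begin{thebibliography}{99}
\bibitem[Barrett and Pironio(2005)]{barrett} J. Barrett and S. Pironio. Popescu--Rohrlich correlations as a unit of nonlocality. \emph{Physical Review Letters}, 95:140401, 2005.
\bibitem[Boutilier et~al.(1995)]{boutilier} C. Boutilier, R. Dearden, and M. Goldszmidt. Exploiting structure in policy construction. In \emph{IJCAI}, 1995.
\bibitem[Chen et~al.(2021)]{chen} X. Chen, Y. Han, and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. In \emph{ICML}, 2021. arXiv:2101.01301.
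\bibitem[Deng et~al.(2022)]{deng} Z. Deng, S. Devic, and B. Juba. Polynomial time reinforcement learning in factored state MDPs with linear value functions. In \emph{AISTATS}, 2022. arXiv:2107.05187.
\bibitem[Du et~al.(2020)]{du} S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.
\bibitem[Gretton et~al.(2012)]{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, and A. Smola. A kernel two-sample test. \emph{JMLR}, 13, 2012.
\bibitem[Hu and Simchi-Levi(2026)]{hu} H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
\bibitem[Jiang et~al.(2017)]{jiang} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.
\bibitem[Long and Han(2021)]{long} J. Long and J. Han. Perturbational complexity by distribution mismatch: A systematic analysis of reinforcement learning in reproducing kernel Hilbert space. arXiv:2111.03469, 2021.
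\bibitem[Osband and Van~Roy(2014)]{osband} I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. In \emph{NeurIPS}, 2014.
\bibitem[Popescu and Rohrlich(1994)]{popescu} S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. \emph{Foundations of Physics}, 24, 1994.
\bibitem[Rosenberg and Mansour(2021)]{rosenberg} A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. In \emph{NeurIPS}, 2021. arXiv:2009.05986.
\bibitem[Schoenberg(1942)]{schoenberg} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Mathematical Journal}, 9, 1942.
\bibitem[Tian et~al.(2020)]{tian} Y. Tian, J. Qian, and S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. In \emph{NeurIPS}, 2020. arXiv:2006.13405.
\bibitem[Vakili and Olkhovskaya(2023)]{vakili} S. Vakili and J. Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. arXiv:2306.07745, 2023.
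\bibitem[Weisz et~al.(2021)]{weisz} G. Weisz, P. Amortila, and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021. arXiv:2010.01374.
\bibitem[Yang et~al.(2020)]{yang} Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.
\bibitem[Zanette et~al.(2020)]{zanette} A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Full Regret Analysis}\label{appx:upper}

\subsection{Concentration Guarantees}

\begin{lemma}\label{lem:conc}
With probability at least $1-1/T$, in every episode and for all $(s,a)$,
\begin{equation}\label{eq:conf}
\|\hat\psi(s,a)-\psi(s,a)\|_2\le\omega(s,a).
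\end{equation}
\end{lemma}

\begin{proof}
Fix a small scope $Z$ and one of its cells. By \textbf{Def.}~\ref{def:fsmdp}, at each visit to the cell, $s'[Z]$ has the same law $p$ given the past. If we continue these observations with fresh draws from $p$ after the interaction ends, we obtain an i.i.d.\ sequence. Let $\hat p_i$ be the empirical law of its first $i$ terms.

We use the standard bound for empirical mean embeddings \citep[cf.][]{gretton}. We have $\EE\|\hat p_i-p\|_2^2\le1/i$, and changing one term moves $\|\hat p_i-p\|_2$ by at most $\sqrt2/i$. McDiarmid's inequality gives
\[
\PP\big(\|\hat p_i-p\|_2>(1+2\sqrt{\ln T})/\sqrt i\,\big)\le T^{-4}.
\]
Call $Z$ \emph{bad} if $\|\hat p_i-p\|_2^2>d/i$ for some cell and some $i\le T$. A small scope has $AJ_Z\le T$ cells, so it is bad with probability at most $T^{-2}$. The total $\lambda$-weight of the bad scopes therefore has expectation at most $T^{-2}$. By Markov's inequality, it is at most $1/T$ with probability at least $1-1/T$.

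On that event we bound $\|\hat\psi-\psi\|_2^2$ block by block. A bad scope contributes at most $2\lambda(Z)$, and a large scope at most $\lambda(Z)$. Any other scope contributes at most $\lambda(Z)d/\max\{1,N_Z\}$, where for $N_Z=0$ we use $\|p\|_2^2\le1\le d$. The sum is at most \eqref{eq:width}.
\end{proof}

\subsection{Regret Bound}

\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:upper}]
The program in \textbf{Alg.}~\ref{alg} is always feasible, since we may take $\w^{(\ell)}=0$ and $w_0^{(\ell)}=-(\tau+1-\ell)$. Its constraints bound $w_0^{(\ell)}-w_0^{(\ell+1)}$ from above. The superlevel sets of the objective are therefore compact, and the maximum is attained.

Suppose that \eqref{eq:conf} holds at the start of an episode. By Cauchy--Schwarz, any weights with $\|\w^{(\ell+1)}\|_2\le W$ satisfy
\begin{equation}\label{eq:sandwich}
0\le Q_\ell(s,a)-R(s,a)-\EE[V_{\ell+1}(s')\mid s,a]\le2W\omega(s,a).
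\end{equation}
The left inequality shows that the weights of $V^*$ are feasible, so the chosen weights have $V_1(s_1)\ge V_1^*(s_1)$. The constraint and the right inequality give
\[
V_\ell(s_\ell)\le Q_\ell(s_\ell,a_\ell)\le R(s_\ell,a_\ell)+\EE[V_{\ell+1}(s_{\ell+1})\mid s_\ell,a_\ell]+2W\omega(s_\ell,a_\ell).
\]
Summing over $\ell$, the conditional expected regret of the episode is at most $2W\,\EE\sum_\ell\omega(s_\ell,a_\ell)$. If \eqref{eq:conf} fails, the episode costs at most $2\tau$. By \textbf{Lemma}~\ref{lem:conc}, such episodes contribute at most $2$ in total. Writing $\omega_t$ for the width at the pair played at time $t$, we obtain
\[
\mathrm{Regret}(T)\le2+2W\,\EE\sum_{t=1}^T\omega_t\le2+2W\,\EE\Big(T\sum_{t=1}^T\omega_t^2\Big)^{1/2}.
\]
At the $i$th visit to a cell, its count $N_Z$ is at least $i-\tau$. The sum of $1/\max\{1,N_Z\}$ over all visits to one cell is thus at most $\tau+1+\ln T$. Since $Z$ has $AJ_Z$ cells,
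\[
\sum_{t=1}^T\omega_t^2\le2+\sum_{Z\text{ small}}\lambda(Z)\,LAJ_Z+\sum_{Z\text{ large}}\lambda(Z)\,T=2+D.
\]
Finally, a scope made of $k$ drawn indices has $J_Z\le J^k$, which gives the bound on $D$ for profiles.
\end{proof}

\section{Lower Bound Proofs}

\subsection{Two Steps}\label{appx:two}

\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:two}]
We may assume $g_k>0$. Note that $|R|\le c\le1$.

\emph{Locality.} Under \eqref{eq:box}, any $k-1$ of the bits $y_b$ are uniform. If $Z$ misses a block, the law of $s'[Z]$ is therefore the same for all $(s,a)$. If $Z$ meets every block, then $\Pa(Z)=[m]$ and there is nothing to check. Hence the MDP is an FSMDP.

\emph{Norm.} After a transition, $R(s')=c(-1)^{y_1+\dots+y_k}$. It follows that
\[
V_2^*=R,\qquad Q_1^*(s,a)=R(s)+c\,\eta\,a\,\theta(s),\qquad V_1^*=R+c\,\eta.
\]
Expanding \eqref{eq:reward} writes $R$ as a sum of $(2\zeta)^k$ distinct indicators $\one[s[Z]=z]$ with coefficients $\pm c\,\zeta^{-k}$, where $Z$ contains one variable from each block. Each such $Z$ has $\lambda(Z)\ge g_k\,k!/m^k\ge g_k(e\zeta)^{-k}$. Therefore
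\[
\|V_1^*\|^2=\|V_2^*\|^2\le(2\zeta)^k\cdot c^2\zeta^{-2k}\cdot\frac{(e\zeta)^k}{g_k}=1.
\]

\emph{Regret.} We use Assouad's method. Fix a learner and an episode, and let $\PP_\theta$ be the law of the history before that episode. Let $\theta^s$ be $\theta$ with its value at $s$ negated. The MDPs for $\theta$ and $\theta^s$ differ only in the transitions from $s$. For either action, the divergence between these transitions is $\eta\ln\frac{1+\eta}{1-\eta}\le\frac{2\eta^2}{1-\eta}\le3\eta^2$. The history contains at most $T$ transitions, so the chain rule gives
\[
\sum_{s}\mathrm{KL}(\PP_\theta\,\|\,\PP_{\theta^s})\le3\eta^2T.
\]
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\PP_\theta,\PP_{\theta^s})$ over the $J^k$ states is at most $\sqrt{3\eta^2T/(2J^k)}\le\sqrt{1/6}<1/2$.

The initial state of the episode is uniform and independent of the history. Given $s_1=s$, the probabilities of a wrong first action under $\theta$ and under $\theta^s$ sum to at least $1-\mathrm{TV}(\PP_\theta,\PP_{\theta^s})$. For uniform $\theta$, the first action is thus wrong with probability at least $1/4$. Each such error adds $2c\eta$ to \eqref{eq:regret}, and there are $T/2$ episodes. The average regret over $\theta$ is at least $c\eta T/4$, which is \eqref{eq:two}.

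For the last claim, a supremum of nonnegative terms over $k\ge1$ is at least their average with weights $2^{-k}$. Hence
\[
\sup_m\frac{\Reg(T)^2}{T}\ge\frac1{144}\sum_{k\ge1}g_k(4e)^{-k}\min\{J^k,T\},
\]
and we let $T\to\infty$ by monotone convergence.
\end{proof}

\subsection{Shared Noise}\label{appx:shared}

We may assume $\lambda([m])>0$. Under every action, the new entry $(b,j)$ is a function of the noise and the old entry $(b-1,j)$, with rows indexed cyclically. The new value of $f$ depends only on the action. So $M_u$ has shared noise and at most one parent per variable. The rewards are sums of terms on at most two variables, and $|R|\le c\,(2+(m-1)^2)\le1$.

Put $\Delta=c\,2^{-k}$. For $0\le j\le k$, let $u^{(j)}=(u_{k-j+1},\dots,u_k,0,\dots,0)$. This is the array after $j$ correct writes, so $u^{(0)}=0$ and $u^{(k)}=u$.

\begin{lemma}\label{lem:value}
In $M_u$, the optimal value with $i\ge1$ steps remaining is
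\[
U_i(s)=c\,\one[s=(0,1)]+\Delta\sum_{\substack{0\le j\le k\\ k-j+2\le i}}\one[s=(u^{(j)},0)].
\]
At $(u^{(j)},0)$ with $j<k$, every action other than write $u_{k-j}$ has optimal action value at most $0$.
\end{lemma}

\begin{proof}
For $i=1$, both claims can be read from the table. Let $i\ge2$. By induction, $0\le U_{i-1}\le c$ and $U_{i-1}(s^\dagger)=0$. We compute the value of each action at an arbitrary state $(x,f)$.

\emph{Quit} has value $0$.

\emph{Claim} has value $c$ at $(0,1)$, and at most $0$ elsewhere.

\emph{Write $\sigma$} costs at least $c$, and so has value at most $0$, unless $x_k=0$ and $f=0$. In that case it is free. It then leads to $(u^{(j)},0)$ exactly when $j\ge1$, $x=u^{(j-1)}$ and $\sigma=u_{k-j+1}$. Its value is $\Delta$ if this occurs with $k-j+2\le i-1$, and $0$ otherwise.

\emph{Test} costs at least $c$, and so has value at most $0$, unless $|x|=k$ and $f=0$. In that case its value is $-\Delta+c\,\PP(\xi(x)=0)$. A set of noise bits is uniform unless it contains all $k$ bits read by $u$. Since $x$ reads exactly $k$ bits, $\PP(\xi(x)=0)$ equals $2^{-k}$ for $x\ne u$ and $2^{1-k}$ for $x=u$. The value is $0$ in the first case and $\Delta$ in the second.

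Taking the maximum over actions gives the formula for $U_i$.
\end{proof}

\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:shared}]
We represent $U_i$ using only the basis functions of scope $[m]$. By \textbf{Lemma}~\ref{lem:value},
\[
\|U_i\|^2\le\frac1{\lambda([m])}\sum_sU_i(s)^2\le\frac{c^2\,(1+(k+1)4^{-k})}{\lambda([m])}\le1.
\]
Thus every $M_u$ belongs to the class that defines $\Reg$.

It remains to show that $u$ must be found by search, as in the tree constructions of \citet{du}. Let $M_0$ be the same MDP with uniform noise. Every action preserves the property that each row has at most one nonzero entry, and the initial state has this property. A reachable array other than $u$ therefore cannot read all the bits read by $u$. Hence $M_u$ and $M_0$ have the same transitions from every reachable state with $x\ne u$.

Fix a learner, and let $E_u$ be the event that it acts at a state with $x=u$ within $T$ steps. Its interactions with $M_u$ and $M_0$ have the same law until this first happens, so $\PP_{M_u}(E_u)=\PP_{M_0}(E_u)$. At most $T$ of the events $E_u$ occur in any run. Hence some $u$ has $\PP_{M_u}(E_u)\le T/|\Sigma|^k\le1/2$.

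Outside $E_u$, every episode departs from the action sequence write $u_k$, \dots, write $u_1$ at some first step $j+1\le k$. The state at that step is $(u^{(j)},0)$, with $k-j+2$ steps remaining. By \textbf{Lemma}~\ref{lem:value}, its value is $\Delta$ and the chosen action has value at most $0$. All terms of the last sum in \eqref{eq:regret} are nonnegative, so
\[
\mathrm{Regret}(T)\ge\frac12\cdot\frac T\tau\cdot\Delta=\frac{\sqrt{\lambda([m])}}{4m^2\tau\,2^k}\,T.\qedhere
\]
\end{proof}

To apply the theorem we need a lower bound on $\lambda([m])$ whose exponential factor involves $k$ and not $nk$. Write $\bar g(y)=\sum_{j\ge y}g_j$.

\begin{lemma}\label{lem:cover}
If $n\ge3$ and $m=nk+1$, then $\lambda([m])\ge4^{-k-1}\,\bar g(3m\ln n)$.
\end{lemma}

\begin{proof}
It suffices to show that $j\ge3m\ln n$ uniform draws cover $[m]$ with probability at least $4^{-k-1}$. Let $X$ be Poisson with mean $m\ln n$. With $X$ draws, each index is missed independently with probability $1/n$, so $[m]$ is covered with probability $(1-1/n)^m$. Moreover,
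\[
\PP(X>j)\le e^{-j}\,\EE e^X=e^{-j+(e-1)m\ln n}\le n^{-m}\le\tfrac12(1-1/n)^m.
\]
So $j$ draws cover $[m]$ with probability at least $\frac12(1-1/n)^m\ge\frac12\,4^{-m/n}\ge4^{-k-1}$, where we used $m/n\le k+1/3$.
\end{proof}

For $n\ge3$ and the parameters of \textbf{Thm.}~\ref{thm:shared}, we conclude that
\begin{equation}\label{eq:rough}
\Reg(T)\ge\frac{\sqrt{\bar g(3m\ln n)}}{8m^2\tau\,4^k}\;T\qquad\text{whenever }T\le n^k/2.
\end{equation}

\section{Classification of Kernels}\label{appx:main}

\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:main}]
We use the Cauchy--Hadamard formula $\limsup_kg_k^{1/k}=1/r$, and the bound $L=O(\tau\ln^2(eT))$.

(a) If $g$ has degree $k$, then $g(J)\le J^k$, and \textbf{Thm.}~\ref{thm:upper} gives the required bound for any $\beta>1/2$. Conversely, suppose that the bound holds and $g$ is not a polynomial. Choose $k>C/(1-\beta)$ with $g_k>0$. Apply \eqref{eq:two} with $\zeta=1$, $m=k$, $q=J$ even, and $T=J^k$. The regret is at least a constant times $T$, where the constant does not depend on $J$. Hence $J^{k(1-\beta)}=O(J^C)$ as $J\to\infty$, a contradiction.

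(b) For $\alpha\in[0,1]$ we have $\min\{LAJ^k,T\}\le LA\,J^{\alpha k}T^{1-\alpha}$, so $D\le LA\,g(J^\alpha)\,T^{1-\alpha}$. The value $g(J^\alpha)$ is finite if $\alpha=0$ or $J^\alpha<r$. For each such $\alpha$, \textbf{Thm.}~\ref{thm:upper} gives $\beta_g\le1-\alpha/2$. This proves the upper bound.

For the lower bound, fix $k\ge1$ with $g_k>0$ and let $T\to\infty$ in \eqref{eq:two}. This gives $\beta_g\ge1/2$. If $r<\infty$, let $k\to\infty$ along a sequence with $g_k=r^{-k}e^{o(k)}$, and take $T=2J^k$. Then $m=k\zeta=O(\ln T)$, and \eqref{eq:two} gives
\[
\Reg(T)\ge T\,(2er)^{-k/2}e^{-o(k)}=T^{\,1-\frac{\ln(2er)}{2\ln J}-o(1)}.
\]

(c) If $r>1$, then $\beta_g<1$ by (b). Let $r=1$, and fix $n\ge3$. Let $j\to\infty$ along a sequence with $g_j=e^{-o(j)}$, and let $k$ be the largest integer with $3(nk+1)\ln n\le j$. Since $n$ is fixed, $j=O(k)$, and so $\bar g(3m\ln n)\ge g_j=e^{-o(k)}$. Let $T$ be the largest multiple of $\tau$ that is at most $n^k/2$. Then $m,A,\tau=O(\ln T)$, and \eqref{eq:rough} gives
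\[
\Reg(T)\ge T\,4^{-k}e^{-o(k)}=T^{\,1-\frac{\ln4}{\ln n}-o(1)}.
\]
Hence $\beta_g\ge1-\ln4/\ln n$ for every $n\ge3$, and so $\beta_g=1$.
\end{proof}

\begin{remark}\label{rmk:shared}
The proof of (c) uses only shared noise and pairwise rewards. For the equivalences in (a) and (b) under the same restriction, take $n=1$ and $\zeta=1$ in \textbf{Thm.}~\ref{thm:shared}. Then $m=k+1$, $A=q+2$, and $\lambda([m])\ge g_m\,m!/m^m\ge g_me^{-m}$. Let $T$ be the largest multiple of $\tau$ that is at most $(q-1)^k/2$.

For (a), fix $k>2C/(1-\beta)$ with $g_{k+1}>0$ and let $q\to\infty$. The assumed bound would give $q^{k(1-\beta)}=O(q^{2C})$, which is false. For (b), let $r<\infty$, fix $q\ge3$, and let $m\to\infty$ along a sequence with $g_m=r^{-m}e^{o(m)}$. The exponent is then at least $1-\ln(4er)/(2\ln(q-1))$, which exceeds $1/2$ once $q-1>4er$.
\end{remark}

\begin{proof}[Proof of \textbf{Corollary}~\ref{cor:examples}]
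For the Gaussian kernel, $g_k=e^{-\gamma}\gamma^k/k!$ and $g(J)=e^{\gamma(J-1)}$. The upper bound is \textbf{Thm.}~\ref{thm:upper}. For the lower bound, put $y=\gamma J/(2e)\ge1$ and $k=\lfloor y\rfloor$. Then
\[
g_k\Big(\frac J{2e}\Big)^k=e^{-\gamma}\frac{y^k}{k!}\ge e^{-\gamma}\frac{k^k}{k!}\ge e^{-\gamma}2^{k-1}\ge e^{-\gamma}2^{y-2},
\]
and we apply \eqref{eq:two} with $T\ge J^k$.

For the Laplace kernel, write $g(t)=e^{-\gamma}\exp(\gamma(1-\sqrt{1-t}))$. The series of $1-\sqrt{1-t}$ has nonnegative coefficients of order $k^{-3/2}$. Hence $g$ is a profile, $g_k=\Omega(k^{-3/2})$, and $\bar g(y)=\Omega(y^{-1/2})$. Take $n=2^k$ with $k\to\infty$, and let $T$ be the largest multiple of $\tau$ that is at most $2^{k^2}/2$. Then $k=\Theta(\sqrt{\ln T})$ and $m,A,\tau\le2^{O(k)}$, and \eqref{eq:rough} gives $\Reg(T)\ge T\,2^{-O(k)}$.

For the upper bound, note that for $y\ge1$,
\[
(1-e^{-1})\,\bar g(y)\le1-g(1-1/y)\le\gamma\,y^{-1/2}.
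\]
Splitting the sum in \textbf{Thm.}~\ref{thm:upper} at $k=\frac14\log_2T$ gives $D\le LA\,T^{1/4}+O(T/\sqrt{\ln T})$. When $A\tau\le\sqrt T$, this is $O(T/\sqrt{\ln T})$, and the claim follows.
\end{proof}

\end{document}
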